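# Near-Optimal Decision Tree Policies for Sequential Tasks by Solving Fully Observable MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small decision tree (DT) is a policy that a person can inspect. Iterative Bounding Markov Decision Processes (IBMDPs) express the trade-off between the depth and the return of a DT as a partially observable control problem. Kohler, Akrour and Preux reduced this problem to a fully observable MDP when the base task is classification, and left sequential tasks open.

We give a reduction for every finite base MDP. Let $H$ be the effective horizon, $K$ the number of actions, and $\chi$ the chi-square radius of the initial and transition distributions. Our fully observable MDP has at most $K^{O(1+\chi H^2/\varepsilon^2)}$ times as many states as theirs, and its optimal policies yield $\varepsilon$-optimal DTs. At $\chi=0$ it is their MDP and the reduction is exact. For fixed $K$, the exponent $\chi H^2/\varepsilon^2$ is optimal under the Gap Exponential Time Hypothesis, and exact optimization is NP-hard for every $\chi>0$. We also obtain approximation schemes for the ordinary discounted return of a DT, including a fully polynomial one for transitions of fixed rank.

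## 1 Introduction

A policy that controls a medical or industrial process should be open to review before it is deployed. DTs allow this, since each decision follows from a short list of threshold tests. Deeper trees can perform better but are harder to review, so an algorithm has to weigh depth against return.

IBMDPs [2] put both quantities in one objective, by treating each test as an action with a cost. A policy is a DT when it is deterministic and sees only the outcomes of the tests made on the current state. This restriction makes the problem partially observable.

The main theorem of Kohler, Akrour and Preux [1, Theorem 1] removes the partial observability for classification. The proof relies on inputs being drawn afresh from a fixed distribution. In a sequential task the tree influences its own inputs, and [1, Section 7.2] asks for algorithms with guarantees in that case.

We extend the reduction to all finite tasks with a known model and determine what the extension costs. Our running times are polynomial in the size of the MDP of [1], times a factor that depends on how much the transition distributions differ from each other. Sections 2 and 3 cover earlier work and notation. The results are organized as follows.

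**Section 4**: we quantify the error of the reduction of [1] on sequential tasks, and show that exact optimization is NP-hard arbitrarily close to classification.

**Section 5**: we give a fully observable MDP whose optimal policies yield near-optimal DTs for any finite base task.

**Section 6**: we prove a matching lower bound on the running time.

The proofs are in the Appendix.

## 2 Decision Trees for Sequential Tasks

### 2.1 Tree Induction as an MDP

The reduction of [1] was followed by a convergence rate for regularized policy iteration [3] and by a scalable dynamic program [4]. Both concern supervised tasks. More recently, [5] traced the difficulty of training DTs on general MDPs to partial observability. Optimizing deterministic memoryless policies under partial observability is NP-hard [9], even approximately [10], so a positive result must depend on some parameter of the task.

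### 2.2 Optimal Decision Tree Policies

Optimal DT policies can be computed by mixed-integer programming [6], or by abstraction refinement with an SMT solver [7]. These methods search a set of trees that is doubly exponential in the depth. SPOT [8] runs policy iteration over trees, and its guarantee of global optimality assumes that some tree in the class is optimal among all policies.

To our knowledge, no earlier method approximates the best DT of a sequential task in time polynomial in the size of the MDP of [1] without an assumption of this kind.

### 2.3 Coverage and Approximation Schemes

Our parameter $\chi$ is a second-moment version of pushforward coverability [11]. Under that condition, [12] shows that a small sampled MDP can evaluate every policy of a class. This leaves the problem of searching the class.

We borrow several tools. Guessing decisions on a small sample, and discarding small singular values, come from approximation schemes for dense problems [13, 14]. Our sampler is a trajectory tree [15]. Storing a promised quantity in the state is the value-demand augmentation that McMahan uses for constrained MDPs [16]. Our promises are whole distributions, and we count them with Maurey's sampling argument [17].

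## 3 Preliminaries

### 3.1 Markov Decision Problems

The base task is an MDP $\langle \mathcal S,\mathcal A,R,T,\nu,\gamma\rangle$ with rational data, $N$ states, $K\ge2$ actions, initial distribution $\nu$ and discount $\gamma\in(0,1)$. Each state has features $x(s)\in[0,1]^d$. We write $H=1/(1-\gamma)$. Distributions are row vectors and functions are column vectors.

Let $T_{s,a}$ be the distribution of the next state. The elements of $\mathcal W=\{\nu\}\cup\{T_{s,a}\}$ are called *rows*, and the dimension of their span is the *rank*. After discarding unreachable states, every state has positive probability under some row.

### 3.2 Dispersion of a Task

For a positive distribution $\mu$, let $\langle y,y'\rangle_\mu=\sum_s y(s)y'(s)/\mu(s)$, with norm $\|\cdot\|_\mu$. By Cauchy–Schwarz, $\|y\|_1\le\|y\|_\mu$. The task has *dispersion at most $\chi$* if some $\mu$ satisfies

$$\|w-\mu\|_\mu^2=\sum_s\frac{w(s)^2}{\mu(s)}-1\le\chi\qquad\text{for all }w\in\mathcal W. \tag{1}$$

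- Dispersion $0$ means that all rows are equal, as in the classification MDPs of [1].
- If $w\le\kappa\mu$ for all rows, then $\chi=\kappa-1$ works. For example, each row may be uniform on an arbitrary set of at least $N/\kappa$ states, however large $N$ and the rank are.
- If the rank is $r$, then $\chi=r-1$ works. Indeed, choose $r$ rows spanning the largest volume [18]. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$, so it is at most $r$ times their average.

In particular, every task has dispersion at most $N-1$.

### 3.3 Iterative Bounding Markov Decision Problems

We use the model of [1, 2] with a depth limit $M\ge1$.

**State space.** A state is a pair $(s,o)$. The *node* $o$ records bounds $(L_k,U_k)$ on each feature and the number of tests made so far, called its depth. The root $o_0$ has depth $0$ and bounds $(0,1)$.

**Action space.** Besides the base actions, nodes of depth less than $M$ offer information-gathering actions (IGAs) $(k,v)$, with $k\le d$ and $v\in\{\frac1{p+1},\dots,\frac p{p+1}\}$.

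**Transition function.** The IGA $(k,v)$ keeps $s$ and tests whether $x_k(s)\le L_k+v(U_k-L_k)$. It moves to the corresponding child $o^-$ or $o^+$. A base action $a$ draws a new state from $T_{s,a}$ and returns to $o_0$.

**Reward function.** A base action pays $R(s,a)$ and is followed by the discount $\gamma$. An IGA pays $\zeta$ and is followed by a discount $\beta\in[\gamma,1]$. The model of [1] is $\beta=\gamma$. Taking $\beta=1$ and $\zeta=0$ gives the ordinary return studied in [6, 8].

**Objective function.** A deterministic policy that sees only the node is a DT $\tau$. On state $s$ it makes $\ell_\tau(s)$ tests and plays $a_\tau(s)$. Put

$$c_\tau(s)=\gamma\beta^{\ell_\tau(s)},\qquad \rho_\tau(s)=\zeta\sum_{0\le i<\ell_\tau(s)}\beta^i+\beta^{\ell_\tau(s)}R(s,a_\tau(s)).$$

The value at the root and the return are

$$V^\tau(s)=\rho_\tau(s)+c_\tau(s)\,T_{s,a_\tau(s)}V^\tau,\qquad J(\tau)=\nu V^\tau. \tag{2}$$

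We scale the rewards so that $|V^\tau|\le H$ for all $\tau$. It suffices that $|R|,|\zeta|\le1$ when $\beta=\gamma$, and that $|R|+M|\zeta|\le1$ in general. Let $\tau^*$ maximize $J$ and let $J^*=J(\tau^*)$. A DT is *$\varepsilon$-optimal* if $J(\tau)\ge J^*-\varepsilon H$.

Let $\Omega$ be the set of all nodes, so that $2^M\le|\Omega|\le2(2dp)^M$. Let $\mathcal S_o$ be the set of states that pass the tests leading to $o$. We write $|I|$ for $|\Omega|$ plus the bit length of the input.

When $\beta=\gamma$, cutting a deeper tree at depth $M$ changes its return by at most $2\gamma^MH$. Our guarantees therefore extend to unlimited depth with this additional error.

### 3.4 Observation-IBMDP

A *belief* is a distribution $q$ on $\mathcal S$. When $q(\mathcal S_o)>0$, let $q_o$ be $q$ conditioned on $\mathcal S_o$.

The Observation-IBMDP (OIBMDP) of $q$ is a fully observable MDP on these nodes. An IGA pays $\zeta$ and leads to $o^\pm$ with probability $\lambda^\pm=q_o(\mathcal S_{o^\pm})$. A base action $a$ pays $\sum_sq_o(s)R(s,a)$ and leads to $o_0$. Since the process restarts at each visit to the root, the return of $\tau$ is

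$$J_q(\tau)=\frac{q\rho_\tau}{1-qc_\tau},\qquad\text{where }1-qc_\tau\ge\frac1H. \tag{3}$$

Theorem 1 of [1] states that, for classification tasks, the optimal policies of the OIBMDP of $\nu$ have return $J^*$.

## 4 Limits of the Observation-IBMDP on Sequential Tasks

### 4.1 The Error of a Fixed Belief

For a DT $\tau$, define the stochastic matrix

$$P_\tau(s,\cdot)=(1-c_\tau(s))\,\nu+c_\tau(s)\,T_{s,a_\tau(s)}.$$

It describes the base states seen at the root when discounting is read as a restart. Evaluating a memoryless policy under its own stationary distribution is a classical idea [19]. The following perturbation identity gives the error made with any other belief.

**Proposition 1.** *For every belief $q$ and DT $\tau$,*

$$J(\tau)-J_q(\tau)=\frac{(qP_\tau-q)V^\tau}{1-qc_\tau}.$$

*In particular, $|J(\tau)-J_q(\tau)|\le H^2\|qP_\tau-q\|_1$.*

For classification, $\nu P_\tau=\nu$ for every tree, which gives the theorem of [1]. In a sequential task, a belief that suits one tree may misjudge another.

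### 4.2 Hardness of Exact Optimization

**Proposition 2.** *Fix $\gamma$, $\beta$ and any $\chi>0$. Deciding whether $J^*\ge0$ is NP-hard on tasks of dispersion at most $\chi$ and rank at most $2$, even with $d=p=1$, $K=4$, $\zeta=0$ and $|\Omega|<N$.*

Unless P = NP, no exact polynomial-time reduction covers all tasks of rank two, or all tasks of a given positive dispersion. We therefore aim for $\varepsilon$-optimality.

## 5 Near-Optimal Trees from a Fully Observable MDP

Proposition 1 suggests guessing a belief $q$ and searching among the trees that leave it almost stationary. This constraint couples all the leaves. To make it local, we give each node $o$ a *promise*, which is a claimed value of $q_oP_\tau$ for the subtree $\tau$ below $o$. The agent pays for any mismatch between a promise and its next move.

### 5.1 Calibrated OIBMDP

The Calibrated OIBMDP (C-OIBMDP) is specified by a finite set $Q$ of beliefs, a resolution $h>0$, and a seminorm $|\cdot|_q$ for each $q\in Q$. Except in Theorem 2(a), this seminorm is $\|\cdot\|_1$.

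**Promises.** We define finite sets $Z_{q,o}$ by decreasing depth. If $q(\mathcal S_o)=0$, let $Z_{q,o}=\{\nu\}$. Otherwise there are two kinds of *moves* at $(q,o)$, each with a *target* $t$:

- A base action $a$ has target $t=(1-\gamma)\nu+\gamma\sum_sq_o(s)T_{s,a}$.
- An available IGA, together with promises $z^\pm\in Z_{q,o^\pm}$, has target $t=(1-\beta)\nu+\beta(\lambda^-z^-+\lambda^+z^+)$.

Let $Z_{q,o}$ be a greedily chosen maximal set of targets at pairwise $|\cdot|_q$-distance more than $h$. Every target is then within $h$ of a promise.

**State space.** The states are $o_0$ and the triples $(q,o,z)$ with $q\in Q$, $o\ne o_0$, $q(\mathcal S_o)>0$ and $z\in Z_{q,o}$.

**Action space.** At $(q,o,z)$ the agent picks a move at $(q,o)$. At $o_0$ it picks both $q\in Q$ and a move at $(q,o_0)$, and its promise is $z=q$.

**Reward function.** A move with target $t$ earns its reward in the OIBMDP of $q$, minus the penalty $H|z-t|_q$.

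**Transition function.** An IGA leads to $(q,o^\pm,z^\pm)$ with probability $\lambda^\pm$ and discount $\beta$. A base action leads to $o_0$ with discount $\gamma$.

Policies $\sigma$ of this MDP are taken to be deterministic and stationary, and $\tilde J(\sigma)$ is the return from $o_0$. Unrolling $\sigma$ from the root gives a DT $\tau_\sigma$, in which nodes of zero $q$-mass become arbitrary leaves. This is an ordinary DT of depth at most $M$, which runs without beliefs or promises.

### 5.2 Sampling the Beliefs

Add a restart symbol $\bot$, with $T_{s,\bot}=\nu$. Grow a $(K+1)$-ary tree with $m$ levels whose vertices carry rows. The root carries $\nu$. At a vertex carrying $w$, draw a fresh state $s\sim w$ and give the children the rows $T_{s,a}$ for $a\in\mathcal A\cup\{\bot\}$.

Let $Q_m$ consist of the averages of the rows along each of the $(K+1)^{m-1}$ root-to-leaf paths. Our main result is the following.

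**Theorem 1.** *Let $\beta=\gamma$ and $\varepsilon\in(0,1]$, and let the base task have dispersion at most $\chi$. Put $m=1+\lfloor576\,\chi H^2/\varepsilon^2\rfloor$. The C-OIBMDP with $Q=Q_m$ and $h=\varepsilon/(4H)$ has the following properties.*

1. *It has at most $(K+1)^{2m}|\Omega|$ states, and can be built and solved in expected time $K^{O(m)}\,\mathrm{poly}(|I|)$.*
2. *Every policy satisfies $J(\tau_\sigma)\ge\tilde J(\sigma)$.*
3. *With probability at least $1/2$ over $Q_m$, we have $\max_\sigma\tilde J(\sigma)\ge J^*-\varepsilon H$. On this event, every optimal policy yields an $\varepsilon$-optimal DT.*

*If $\chi=0$, the C-OIBMDP is the OIBMDP of $\nu$, and its optimal policies yield exactly optimal DTs.*

The last sentence recovers [1, Theorem 1]. As there, any planning or reinforcement learning algorithm can serve as the solver, and by item 2 the return it achieves is a certified lower bound on the return of its tree.

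The construction does not need to know $\mu$, and for a given $\chi$ the bound on its number of states does not depend on $N$. Using the union of $j$ independent copies of $Q_m$ lowers the failure probability to $2^{-j}$.

### 5.3 Undiscounted Tests and Low Rank

When $\beta>\gamma$, rounding errors can accumulate along a branch, and a finer resolution is needed. The number of promises stays under control if we compare them in a space of low dimension.

**Theorem 2.** *Let $\beta\in[\gamma,1]$ and $\varepsilon\in(0,1]$.*

*(a) Suppose a rational $\mu$ satisfying (1) is given, and put $m=1+\lfloor1296\,\chi H^2/\varepsilon^2\rfloor$. There is a random C-OIBMDP with at most $(K+1)^{2m}(M+2)^{Km}|\Omega|$ states whose optimal policies, with probability at least $1/2$, all yield $\varepsilon$-optimal DTs. It can be built and solved in expected time $2^{O(Km\log(Km))}\,\mathrm{poly}(|I|)$.*

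*(b) If the task has rank $r$, a C-OIBMDP whose optimal policies all yield $\varepsilon$-optimal DTs can be built and solved deterministically in time $(2rMH/\varepsilon)^{O(r)}\,\mathrm{poly}(|I|)$.*

In both theorems, the degree of the polynomial in $|I|$ is an absolute constant. Part (b) is a fully polynomial approximation scheme for each fixed rank, which complements Proposition 2.

## 6 Optimality of the Exponent

We use the randomized Gap Exponential Time Hypothesis [20, 21] in its usual sparse form.

**Gap-ETH.** *There are constants $\alpha,\varepsilon_0,C>0$ such that no randomized $O(2^{\alpha n})$-time algorithm solves the following problem with success probability $2/3$. Given a 3-CNF formula with $n$ variables and at most $Cn$ clauses, decide whether it is satisfiable or every assignment violates at least a fraction $\varepsilon_0$ of the clauses.*

**Theorem 3.** *Assume Gap-ETH, and let $\beta=\gamma$ or $\beta=1$. For every $b\ge1$ there is $\alpha_b>0$ such that no randomized algorithm finds an $\varepsilon$-optimal DT with probability at least $1/2$ in time*

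$$O\!\left(2^{\alpha_b\chi H^2/\varepsilon^2}\,|I|^b\right),$$

*even for $K=3$, $p=1$ and $\zeta=0$. This remains true when any two of $\chi,H,\varepsilon$ are fixed to rational values in the ranges $\chi\ge4$, $H\ge2$, $\varepsilon\le\alpha_b$.*

For fixed $K\ge3$, the exponent in Theorem 1 is thus optimal up to a constant factor, in each of its three parameters separately. The exponent in Theorem 2(a) is optimal up to a logarithmic factor. The lower bound applies to all algorithms, whether or not they construct an MDP.

## 7 Future Work

### 7.1 Beyond Known Models

Building the promises requires the transition probabilities. It would be useful to learn them from trajectories, with a sample size independent of $N$. Our constants are also too large for direct use, and we report no experiments. Since item 2 of Theorem 1 holds for any $Q$ and $h$, much smaller choices can be tried without losing the certificate.

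### 7.2 Beyond the Present Bounds

We do not know whether the logarithmic factor in Theorem 2(a) is needed, or whether Theorem 1 can be derandomized at the same cost. Theorem 3 also leaves open the best dependence on $K$ and the best exponent for $\chi<4$.

## 8 Conclusion

The reduction of DT optimization to a fully observable MDP extends from classification to every finite sequential task. Away from classification it has to be approximate, unless P = NP. In the model of [1] with a fixed number of actions, it costs a factor $2^{O(\chi H^2/\varepsilon^2)}$, and under Gap-ETH no algorithm improves the order of this exponent.

## A Proofs

### A.1 Proposition 1: error of a fixed belief

By (2) and the definition of $P_\tau$,

$$P_\tau V^\tau=(1-c_\tau)J(\tau)+V^\tau-\rho_\tau.$$

Multiplying by $q$ gives $(qP_\tau-q)V^\tau=(1-qc_\tau)J(\tau)-q\rho_\tau$. Dividing by $1-qc_\tau$ proves the identity. The bound follows from $|V^\tau|\le H$ and (3). $\square$

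### A.2 Proposition 2: hardness at rank two

We reduce from Partition: given rationals $v_1,\dots,v_n\in[0,1]$, decide whether $\sum_iv_ia_i=0$ for some signs $a_i$. Pad with zeros so that $n=2^M$, and fix a rational $0<\theta\le\min(1,\sqrt\chi)$.

The states are the pairs $(i,b)$ with $1\le i\le n$ and $b=\pm1$. The only feature is $(i-\frac12+\frac b4)/n$, and $\nu$ is uniform. The actions are the pairs $(a,y)\in\{\pm1\}\times\{0,1\}$. Playing $(a,y)$ in $(i,b)$ pays

$$-\tfrac12\big(v_iab+\mathbf 1[y\not\equiv i \bmod 2]\big)$$

and leads to $(j,b')$ with probability $(1+\theta v_iab')/(2n)$. The rank is at most $2$. With $\mu=\nu$, the dispersion is at most $\theta^2$. Also $|\Omega|=2n-1<N$.

All thresholds are multiples of $1/n$, so a DT treats $(i,1)$ and $(i,-1)$ alike. Write $(a_i,y_i)$ for its action on them and $c_i$ for the value of $c_\tau$. Put $e_i=\mathbf 1[y_i\not\equiv i\bmod 2]$ and

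$$\bar c=\frac1n\sum_ic_i,\qquad u=\frac1n\sum_ic_iv_ia_i,\qquad e=\frac1n\sum_ic_ie_i,\qquad B=\frac1{2n}\sum_{i,b}b\,V^\tau(i,b).$$

Equation (2) reads

$$V^\tau(i,b)=-\frac{c_i}{2\gamma}(v_ia_ib+e_i)+c_i\big(J(\tau)+\theta v_ia_iB\big).$$

Multiplying by $b$ and averaging gives $B=-u/(2\gamma)$. Averaging directly then gives

$$J(\tau)=-\frac{e+\theta u^2}{2\gamma(1-\bar c)}.$$

So $J(\tau)\ge0$ exactly when $e=u=0$.

A leaf of depth less than $M$ contains two consecutive indices, which forces $e>0$. Hence $J(\tau)\ge0$ implies that all $c_i$ are equal, and then that $\sum_iv_ia_i=0$. Conversely, given such signs, the complete tree that plays $(a_i,\,i\bmod2)$ has return $0$. $\square$

### A.3 Theorem 1: reduction to the C-OIBMDP

We prove three lemmas, which are reused for Theorem 2.

For a subtree $\tau$ rooted at $o$, define $c_\tau$ and $P_\tau$ on $\mathcal S_o$ by counting tests from $o$. If $\tau$ is a leaf, $q_oP_\tau$ is the target of its action. If $\tau$ has subtrees $\tau^\pm$, then $c_\tau=\beta c_{\tau^\pm}$ on $\mathcal S_{o^\pm}$, and therefore

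$$q_oP_\tau=(1-\beta)\nu+\beta\sum_\pm\lambda^\pm q_{o^\pm}P_{\tau^\pm}. \tag{4}$$

Here and below, nodes of zero mass are omitted. By induction on (4), every promise in $Z_{q,o}$ equals $q_oP_\tau$ for some subtree $\tau$.

**Lemma 1.** *Let $\Lambda=1$ if $\beta=\gamma$, and $\Lambda=M+1$ otherwise. Suppose that $|qP_\tau-q|_q$ and $\|qP_\tau-q\|_1$ differ by at most $\eta$ for all $q\in Q$ and all DTs $\tau$.*

*(a) Every policy satisfies $J(\tau_\sigma)\ge\tilde J(\sigma)-H^2\eta$.*

*(b) For every DT $\tau$ and every $q\in Q$, some policy satisfies*

$$\tilde J(\sigma)\ge J(\tau)-H^2\big(2\|qP_\tau-q\|_1+2\Lambda h+\eta\big).$$

*Proof.* A policy $\sigma$ picks one belief $q$. It gives each node $o$ of $\tau=\tau_\sigma$ a promise $z_o$ and a target $t_o$, with $z_{o_0}=q$. Let $\tau_o$ be the subtree at $o$, and put $y_o=q_oP_{\tau_o}$ and $\omega_o=\beta^{\mathrm{depth}(o)}q(\mathcal S_o)$.

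At a leaf, $y_o=t_o$. At an inner node, (4) gives

$$z_o-y_o=(z_o-t_o)+\beta\sum_\pm\lambda^\pm(z_{o^\pm}-y_{o^\pm}).$$

Expanding from the root,

$$q-qP_\tau=\sum_{o\in\tau}\omega_o(z_o-t_o). \tag{5}$$

Let $D=\sum_{o\in\tau}\omega_o|z_o-t_o|_q$. One traversal of the tree has expected discounted penalty $HD$. As in (3),

$$\tilde J(\sigma)=J_q(\tau)-\frac{HD}{1-qc_\tau}. \tag{6}$$

(a) By (5), $\|qP_\tau-q\|_1\le D+\eta$. Proposition 1 gives $J(\tau)\ge J_q(\tau)-H(D+\eta)/(1-qc_\tau)$. Now apply (6) and (3).

(b) Given $\tau$ and $q$, work upwards from the leaves. At each node, take the move of $\tau$ with the promises already chosen for the children. At each node other than the root, choose a promise within $h$ of the target. A node occurs only once in $\tau$, so these choices extend to a policy $\sigma$ that picks $q$. Its tree agrees with $\tau$ on nodes of positive mass, so (5) and (6) hold for $\tau$.

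Let $W=\sum_{o\in\tau}\omega_o$. The terms of $D$ other than the root term sum to at most $hW$. By (5), the root term is at most $|qP_\tau-q|_q+hW$. Hence

$$D\le\|qP_\tau-q\|_1+\eta+2hW.$$

Moreover,

$$W=\sum_sq(s)\sum_{i=0}^{\ell_\tau(s)}\beta^i\le\Lambda H(1-qc_\tau).$$

For $\beta=\gamma$ this is an equality of geometric sums. Otherwise it follows from $W\le M+1$ and (3). Substituting in (6),

$$\tilde J(\sigma)\ge J_q(\tau)-H^2\big(\|qP_\tau-q\|_1+\eta+2\Lambda h\big).$$

Proposition 1 completes the proof. $\square$

**Lemma 2.** *Let $m\ge36\chi/\delta^2$ and fix a DT $\tau$. With probability at least $1/2$, some $q\in Q_m$ has $\|qP_\tau-q\|_1\le\delta$.*

*Proof.* Add one level to the sampling tree and follow a random path down it. From a vertex where $s$ was drawn, go to the child $a_\tau(s)$ with probability $c_\tau(s)$, and to the child $\bot$ otherwise. Let $w_0,\dots,w_m$ be the rows on this path. Each draw is fresh, so

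$$\mathbb E[w_j\mid w_0,\dots,w_{j-1}]=w_{j-1}P_\tau.$$

The vectors $\xi_j=w_j-w_{j-1}P_\tau$ are thus martingale differences, and are orthogonal in expectation. A conditional mean minimizes squared distance, so $\mathbb E\|\xi_j\|_\mu^2\le\mathbb E\|w_j-\mu\|_\mu^2\le\chi$.

The belief $q=\frac1m\sum_{j=0}^{m-1}w_j$ lies in $Q_m$ and satisfies

$$qP_\tau-q=\frac{w_m-w_0}{m}-\frac1m\sum_{j=1}^m\xi_j.$$

Therefore

$$\mathbb E\|qP_\tau-q\|_1\le\frac{2\sqrt\chi}{m}+\sqrt{\frac\chi m}\le3\sqrt{\frac\chi m}\le\frac\delta2.$$

Markov's inequality gives the claim. $\square$

**Lemma 3.** *Let $m\ge36\chi/\delta^2$. For all $q$ and $o$, at least half of $Z_{q,o}$ can be covered by $(K+1)^m$ closed $\|\cdot\|_\mu$-balls of radius $\delta/2$.*

*Proof.* We may assume $q(\mathcal S_o)>0$. Draw $s_1,\dots,s_m$ independently from $q_o$. Take as centers the vectors $\frac1m\sum_jT_{s_j,a_j}$, for all labelings $(a_1,\dots,a_m)\in(\mathcal A\cup\{\bot\})^m$.

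Fix a promise $z=q_oP_\tau$. Independently for each $j$, choose $a_j=a_\tau(s_j)$ with probability $c_\tau(s_j)$, and $a_j=\bot$ otherwise. The rows $T_{s_j,a_j}$ are independent, with mean $z$ and variance at most $\chi$ in $\|\cdot\|_\mu$. By Chebyshev's inequality, their average is farther than $\delta/2$ from $z$ with probability at most $4\chi/(m\delta^2)\le1/9$.

Each promise is thus covered with probability at least $8/9$. Some sample therefore covers at least half of them. $\square$

*Proof of Theorem 1.* Take $\delta=h=\varepsilon/(4H)$, so that $m\ge36\chi/\delta^2$. Lemma 1 applies with $\eta=0$ and $\Lambda=1$, and its part (a) is item 2.

For item 3, apply Lemma 2 to $\tau^*$. With probability at least $1/2$, Lemma 1(b) then gives a policy of return at least $J^*-4H^2\delta=J^*-\varepsilon H$.

For item 1, distinct promises in $Z_{q,o}$ are more than $\delta$ apart in $\|\cdot\|_1$, hence also in $\|\cdot\|_\mu$. Each ball of Lemma 3 contains at most one of them, so $|Z_{q,o}|\le2(K+1)^m$. Since $|Q_m|\le(K+1)^{m-1}$, there are at most $(K+1)^{2m}|\Omega|$ states.

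Each pair $(q,o)$ has at most $K+4dp(K+1)^{2m}$ moves, and $dp\le|\Omega|$. Every target has the form $q_oP_\tau$, so its bit length is polynomial in $|I|$ and $\log m$. The greedy construction thus takes the stated time, and so does solving the MDP by linear programming.

Finally, if $\chi=0$, all rows, beliefs and targets equal $\nu$. Each node has one promise and all penalties vanish, which leaves the OIBMDP of $\nu$. Proposition 1 gives $J_\nu=J$. $\square$

### A.4 Theorem 2: undiscounted tests and low rank

We use the standard volume bound: in a normed space of dimension $k$, a ball of radius $u$ contains at most $(1+2u/h)^k$ points at pairwise distance more than $h$. Linear programming still solves the C-OIBMDP when $\beta=1$, because any $M+1$ consecutive steps include a base action.

**Part (a).** Put $\delta=\varepsilon/(6H)$, $h=\delta/(M+1)$ and $Q=Q_m$. Then $m\ge36\chi/\delta^2$.

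*The seminorm.* For $q\in Q$, consider the quadratic form

$$F(y)=\sum_{s,a}q(s)\,\langle T_{s,a}-\nu,\,y\rangle_\mu^2.$$

Relative to $\langle\cdot,\cdot\rangle_\mu$, its trace is $\sum_{s,a}q(s)\|T_{s,a}-\nu\|_\mu^2\le4K\chi$. So at most $4K\chi/\delta^2$ of its eigenvalues exceed $\delta^2$.

Diagonalize $F-\delta^2\|\cdot\|_\mu^2$ by a rational congruence, using symmetric Gaussian elimination. The basis vectors with nonpositive coefficient span a subspace on which $F\le\delta^2\|\cdot\|_\mu^2$. By Sylvester's law of inertia, its codimension is at most $4K\chi/\delta^2$. Intersect it with $(q-\nu)^\perp$ to obtain a subspace $E$ of codimension

$$k\le1+4K\chi/\delta^2\le Km.$$

Let $\Pi$ be the $\langle\cdot,\cdot\rangle_\mu$-orthogonal projection onto $E^\perp$, and set $|y|_q=\|\Pi y\|_1$. This seminorm is computable in polynomial time and satisfies $|y|_q\le\|y\|_\mu$.

*The return.* For every DT $\tau$ and every $y\in E$ with $\|y\|_\mu=1$, Cauchy–Schwarz gives

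$$\langle qP_\tau-q,y\rangle_\mu=\langle qP_\tau-\nu,y\rangle_\mu=\sum_sq(s)c_\tau(s)\langle T_{s,a_\tau(s)}-\nu,y\rangle_\mu\le\sqrt{F(y)}\le\delta.$$

The component of $qP_\tau-q$ in $E$ thus has norm at most $\delta$ in $\|\cdot\|_\mu$, hence in $\|\cdot\|_1$. So Lemma 1 applies with $\eta=\delta$ and $\Lambda h\le\delta$. By Lemma 2, with probability at least $1/2$, every optimal policy satisfies

$$J(\tau_\sigma)\ge J^*-6H^2\delta=J^*-\varepsilon H.$$

*The size.* Apply the volume bound in $(E^\perp,\|\cdot\|_1)$. Each ball of Lemma 3 contains at most $(1+\delta/h)^k\le(M+2)^{Km}$ promises. Hence $|Z_{q,o}|\le2(K+1)^m(M+2)^{Km}$, which gives the number of states. The running time follows as in A.3, using $(M+2)^{Km}\le(Km)!\,e^{M+2}$ and $2^M\le|\Omega|$.

**Part (b).** Put $\delta=\varepsilon/(10H)$, $h=\delta/(M+1)$ and $n=\lceil r/\delta\rceil$, and measure all distances in $\|\cdot\|_1$.

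Let $B_0=\{0\}$. For $1\le j\le n$, let $B_j$ be a maximal subset of $\{y+w/n: y\in B_{j-1},\,w\in\mathcal W\}$ with pairwise distances more than $\delta/n$. Take $Q=B_n$, whose elements are distributions. By induction, every sum of $j$ rows divided by $n$ is within $j\delta/n$ of $B_j$. In particular, every average of $n$ rows is within $\delta$ of $Q$.

Let $q^*$ be a stationary distribution of $P_{\tau^*}$. Since $q^*=q^*P_{\tau^*}$, it lies in the convex hull of $\mathcal W$, which has dimension $r-1$. By Carathéodory's theorem, $q^*$ is a mixture of $r$ rows. Round each weight up or down to a multiple of $1/n$, keeping the total equal to $1$. This moves $q^*$ by at most $r/n\le\delta$.

Some $q\in Q$ therefore has $\|q-q^*\|_1\le2\delta$. As $P_{\tau^*}$ is stochastic, $\|qP_{\tau^*}-q\|_1\le4\delta$. Lemma 1 with $\eta=0$ shows that every optimal policy satisfies $J(\tau_\sigma)\ge J^*-10H^2\delta=J^*-\varepsilon H$.

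All the sets $B_j$ and $Z_{q,o}$ lie in the unit ball of the span of $\mathcal W$. The volume bound gives $|B_j|\le(1+2n/\delta)^r$ and $|Z_{q,o}|\le(1+2/h)^r$, and the running time follows. $\square$

### A.5 Theorem 3: lower bound

We adapt the encoding of satisfiability by memoryless policies [9, 10], so as to control the dispersion, the horizon and $|\Omega|$ together. Take a formula as in Gap-ETH, repeating literals so that each clause has exactly three. We may assume that $\alpha$ and $\varepsilon_0$ are rational and at most $1$.

Let $k$ be a constant depending on $b$, chosen below, and set

$$M=k+2,\qquad g=2^{-(M+1)},\qquad f=\frac{g^3}{M+1},\qquad \theta=\frac{\varepsilon_0f^2}{2(M+2)},\qquad \alpha_b=\frac{\alpha\theta^2}{384}.$$

**Parameters.** Fix two of the three parameters in the stated ranges. Start the third at the boundary of its range. Double it (or halve it, if it is $\varepsilon$) until $\chi H^2/\varepsilon^2\ge32n/\theta^2$. For large $n$,

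$$32n/\theta^2\le\chi H^2/\varepsilon^2\le128n/\theta^2. \tag{7}$$

Put $\eta=\varepsilon/(\theta H)$. Since $\varepsilon\le\alpha_b\le\theta$, we have $\eta\le1/H$.

**Base task.** There is a state for each clause and for each literal that occurs. There are also two absorbing states, *good* and *bad*, which pay $\varepsilon_0f$ and $-1$ under every action. All other rewards are $0$, and $\nu$ is uniform on the clauses.

In a clause, action $a\in\{1,2,3\}$ leads to its $a$-th literal with probability $\eta$, and otherwise redraws the state from $\nu$. In a literal, action $1$ sets the variable to true and the other actions set it to false. The next state is *good* if this satisfies the literal, and *bad* otherwise.

**Dispersion.** Let $\mu$ put mass $1/4$ on each absorbing state, spread $1/4$ uniformly over the clauses, and spread $1/4$ uniformly over the literals. Every row satisfies $\sum_sw(s)^2/\mu(s)\le4+8n\eta^2$. By (7), the dispersion is at most $3+8n\eta^2\le3+\chi/4\le\chi$.

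**Features.** Group the states into $n'\le(C+1)n+2$ *cells*. The literals of one variable share a cell, and every other state is alone in its cell. Divide the cells into $2^k$ blocks, and give the cells of each block distinct positions in $\{1,\dots,\lceil n'/2^k\rceil\}$.

The binary features of a state are the $k$ bits of its block number and, for every set of positions, the indicator that its position is in that set. If distinct states must have distinct features, add one more feature with distinct values in $[0,2^{-M}]$. No test within depth $M$ separates these values.

Every DT is constant on each cell, so it defines a truth assignment. Conversely, every map from cells to actions is computed by a DT of depth at most $M$. This tree reads the block number, then tests for the positions mapped to action $1$, then for those mapped to action $2$.

From $|\Omega|\le2(2d)^M$ we get $\log_2|I|\le(k+2)n'/2^k+O(\log n)$. Choose $k$ so large that $|I|^b=O(2^{\alpha n/3})$.

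**Returns.** Fix a DT $\tau$. Since $\beta\ge\gamma\ge1/2$, every state satisfies

$$g\le c_\tau\le1,\qquad \frac1H\le1-c_\tau\le\frac{M+1}H.$$

The value of an absorbing state is its reward times $\beta^{\ell_\tau}/(1-c_\tau)$, and this factor lies in $[gH/(M+1),\,H]$.

For a clause $j$, let $l_j$ be the literal that $\tau$ selects, and put $X_j=c_\tau(j)V^\tau(l_j)$. If the assignment of $\tau$ satisfies $l_j$, then $\varepsilon_0f^2H\le X_j\le\varepsilon_0fH$. Otherwise $X_j\le-fH$.

Let $\bar X$ and $\bar c$ be the averages of $X_j$ and $c_\tau(j)$ over the clauses. By (2),

$$J(\tau)=\frac{\eta\bar X}{1-(1-\eta)\bar c},\qquad\text{where }0<1-(1-\eta)\bar c\le\frac{M+2}H.$$

If every assignment violates at least a fraction $\varepsilon_0$ of the clauses, then $\bar X\le\varepsilon_0fH-\varepsilon_0fH=0$. Every DT then has $J(\tau)\le0$.

If the formula is satisfiable, some DT plays a satisfying assignment and selects a true literal in each clause. Its return is at least

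$$\frac{\eta\,\varepsilon_0f^2H^2}{M+2}=2\theta\eta H^2=2\varepsilon H.$$

Every $\varepsilon$-optimal DT then has positive return.

**Conclusion.** Suppose an algorithm as in the theorem exists. Run it twice, evaluate each output exactly using (2), and accept if either return is positive. This distinguishes the two cases with probability at least $3/4$. By (7), $2^{\alpha_b\chi H^2/\varepsilon^2}\le2^{\alpha n/3}$. The total time is therefore $2^{2\alpha n/3}\,\mathrm{poly}(n)$, which contradicts Gap-ETH. $\square$
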